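\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ma}{\mathbf{M}_{\alpha}}
\newcommand{\Ta}{\mathbf{T}_{\alpha}}
\newcommand{\Ea}{\mathbf{E}_{\alpha}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\Plan}{\mathit{Plan}}
\newcommand{\Map}{\mathit{Map}}

\begin{document}
\title{On Ramified Optimal Allocation via Cheapest Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22; Secondary 90B10, 91B32}
\keywords{ramified transportation, allocation problem, assignment map, shortest path, landscape function}

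\begin{abstract}
This paper gives a short proof of the theorem of Xia and Xu that, in ramified transportation with free production levels, the optimal allocation plans and paths are exactly those induced by optimal assignment maps. We price each edge of an arbitrary allocation path at its average cost per unit shipped, and serve each household along a cheapest route. A single such step produces disjoint trees, one for each factory, and it strictly lowers the cost unless the path already had this form. The proof is self-contained and treats all exponents $\alpha\in[0,1)$ together.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about a spatial economy is which factory should supply which household. When production is unconstrained and shipping costs are proportional to quantity and distance, each household can simply use a nearest factory. The question is harder when bulk shipments are cheaper per unit, because the cost of serving one household then depends on how the others are served.

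Such economies of scale are the subject of \textit{ramified optimal transportation}, which goes back to Gilbert \cite{gilbert} and was formulated in terms of transport paths by Xia \cite{xia}. Here it costs $w^{\alpha}$ to carry an amount $w$ over a unit distance, where $0\le\alpha<1$. Xia and Xu \cite{xx} introduced the corresponding allocation problem, in which a planner decides the output of each factory together with the network. Their main theorem \cite[Theorem 1]{xx} identifies the optimal plans and networks with those arising from optimal assignments of households to factories. The rest of their analysis rests on this identification.

The proof in \cite{xx} first obtains an optimal network by minimizing the ramified transport metric over the simplex of outputs. From \cite{xia} it takes the metric property, the removal of cycles, and the existence of a plan compatible with a given path. It then separates the factories by shifting flow in both directions along a curve joining two of them, with a separate computation for $\alpha=0$. Such a shift must also keep the outputs nonnegative, which needs attention when goods pass through a factory. Xia and Xu \cite[Proposition 4.7 and Corollary 4.8]{payoff} later obtained the decomposition in a more general model for $0<\alpha<1$, again from an existence theorem, acyclicity and a two-sided perturbation. Related tree structure results follow from the description of extreme flows in a fixed network (Zangwill \cite{zangwill}), or by cancelling loops one after another (Brancolini and Wirth \cite[Lemma 2.6]{bw}).

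In this paper, we derive the theorem from one inequality, valid for every allocation path. After fixing the model in Section 2, we show in Section 3 that rerouting all demand along cheapest routes saves at least the fraction $1-\alpha$ of the cost of the edges it abandons (Proposition \ref{reroute}). This one step removes all cycles, separates all factories, and supplies both the assignment map and a compatible plan. There is no iteration, and the new outputs are nonnegative because they are sums of demands. Since the path need not be optimal, we can minimize over the finite set of assignment maps, and no continuity in the outputs is required. The only other ingredient is the usual compactness of trees with finitely many leaves, which we prove in the form needed.

The tools we use are classical. Linearizing a concave cost and rerouting along shortest paths is a local search method of Yaged \cite{yaged}; see also Daeninck and Smeers \cite{ds}, and Kim and Pardalos \cite{kp} for pricing at average cost. On a tree with one source, our price function $z$ is the landscape function of Santambrogio \cite{santa}, who also writes the cost as the integral of $z$ and combines this with the tangent line inequality for $t^\alpha$. Our contribution is to apply these ideas to an arbitrary allocation path and to keep the term coming from the abandoned edges. That term is what characterizes all minimizers, including those for $\alpha=0$.

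\section{The Ramified Allocation Model}

In this section, we recall the model of \cite{xx}. Fix $\alpha\in[0,1)$ and a compact convex set $X\subset\mathbb{R}^m$. The factories are $k$ distinct points $\bx=\{x_1,\dots,x_k\}$ of $X$. The households are $\ell$ distinct points $y_1,\dots,y_\ell$ of $X$ with demands $n_j>0$, and we put $\bb=\sum_j n_j\delta_{y_j}$. A household may be located at a factory. We do not need the normalization $\sum_j n_j=1$ of \cite{xx}.

\subsection{Transport Paths and Allocation Paths}

\begin{definition}
Let $\ba$ and $\mathbf{c}$ be finitely supported nonnegative measures on $X$ of equal mass. A \textit{transport path} $G\in\Path(\ba,\mathbf{c})$ is a finite directed graph in $X$, each edge $e$ being a segment from $e^-$ to $e^+$ with length $|e|>0$ and weight $w(e)>0$, such that
\begin{equation}\label{balance}
\sum_e w(e)\,(\delta_{e^+}-\delta_{e^-})=\mathbf{c}-\ba .
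\end{equation}
Its cost is $\Ma(G)=\sum_e w(e)^\alpha|e|$. The infimum of $\Ma$ over $\Path(\ba,\mathbf{c})$ is denoted by $d_\alpha(\ba,\mathbf{c})$, and a path attaining it is an \textit{optimal transport path}.
\end{definition}

Subdividing edges affects neither (\ref{balance}) nor the cost. We therefore subdivide so that no vertex is interior to an edge, and so that two edges with a common interior point occupy the same segment. Two such edges count as a cycle. Cycles and connectedness always refer to the undirected graph.

\begin{definition}
An \textit{allocation path} is an element of $\Path(\ba,\bb)$ for some $\ba$ supported on $\bx$. Its vertices are the factories, the households and the endpoints of its edges. The set of allocation paths is $\Path[\bx,\bb]$.
\end{definition}

In an allocation path, (\ref{balance}) shows that
\begin{equation}\label{cut}
\text{a set $U$ of vertices containing no factory has net inflow $\bb(U)$.}
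\end{equation}
A connected component has net inflow zero, so every household is connected to a factory.

\subsection{Allocation Plans and Assignment Maps}

\begin{definition}
An \textit{allocation plan} $q\in\Plan[\bx,\bb]$ is a measure $\sum_{i,j}q_{ij}\delta_{(x_i,y_j)}$ with $q_{ij}\ge0$ and $\sum_i q_{ij}=n_j$ for each $j$. A cycle-free allocation path $G$ is \textit{compatible} with $q$ if it contains a directed curve $g_{ij}$ from $x_i$ to $y_j$ whenever $q_{ij}>0$, and $G=\sum q_{ij}g_{ij}$. That is, $w(e)$ is the sum of those $q_{ij}$ for which $g_{ij}$ uses $e$. (The curve is constant if $x_i=y_j$.) The cost of $q$ is
\[
\Ta(q)=\inf\{\Ma(G): G\text{ is compatible with }q\},\qquad \inf\emptyset=+\infty .
\]
\end{definition}

\begin{definition}
An \textit{assignment map} $S\in\Map[\ell,k]$ is a function from $\{1,\dots,\ell\}$ to $\{1,\dots,k\}$. It determines the plan $q_S=\sum_j n_j\delta_{(x_{S(j)},y_j)}$ and the measures
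\[
\bb_i=\sum_{S(j)=i}n_j\delta_{y_j},\qquad \ba_i=\bb_i(X)\,\delta_{x_i}.
\]
Its cost is $\Ea(S)=\sum_{i}d_\alpha(\ba_i,\bb_i)$.
\end{definition}

An allocation path, an allocation plan or an assignment map is \textit{optimal} if it minimizes $\Ma$, $\Ta$ or $\Ea$, respectively, among all objects of its kind.

\section{Characterizing Optimal Allocations via Cheapest Routes}

In this section, we first deal with attainment of the infima. We then prove the rerouting inequality and deduce the theorem from it.

In \cite{xx}, both $d_\alpha$ and $\Ta$ are defined as minima, with a reference to \cite{xia}. A reader who grants attainment may skip the following lemma. Its proof is the standard count of tree topologies (see Xia \cite[Section 1.2]{survey}).

\begin{lemma}\label{compact}
If $\Ta(q)<\infty$, then there is an allocation path $G$ with $\Ma(G)\le\Ta(q)$ in which $x_i$ is connected to $y_j$ whenever $q_{ij}>0$.
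\end{lemma}

\begin{proof}
Call the factories and households terminals. In a path compatible with $q$, any other vertex has degree at least two. If its degree is two, one edge enters it and one leaves it, with equal weights, and replacing them by a single segment does not raise the cost. After all such replacements, ignoring any new crossings, we have an abstract forest whose non-terminal vertices have degree at least three. It has at most $2(k+\ell)$ vertices, and each weight is a sum of some of the $q_{ij}$. Hence only finitely many weighted directed graphs with labelled terminals occur.

We may therefore choose a minimizing sequence along which this graph is fixed and the positions of its vertices converge in $X$. In the limit, identify coinciding vertices and delete edges of length zero. Equation (\ref{balance}) and the connections between terminals persist, and the cost is at most $\Ta(q)$.
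\end{proof}

The optimal paths will turn out to have the following shape.

\begin{definition}
An \textit{allocation forest} is an allocation path $F$ each of whose components is a tree containing exactly one factory. We write $F_i$ for the component of $x_i$, which may be a single point, and define $S_F\in\Map[\ell,k]$ by $S_F(j)=i$ if $y_j\in F_i$.
\end{definition}

\begin{lemma}\label{forest}
Let $F$ be an allocation forest and $S=S_F$. Then $F$ is compatible with $q_S$, and $F_i\in\Path(\ba_i,\bb_i)$ for each $i$.
\end{lemma}

\begin{proof}
Deleting an edge $e$ cuts off a set $U$ of vertices from their factory. By (\ref{cut}), $e$ points into $U$ and $w(e)=\bb(U)$. Thus the curve $\gamma_j$ in $F$ from $x_{S(j)}$ to $y_j$ is directed, and $F_i=\sum_{S(j)=i}n_j\gamma_j$. Both claims follow.
\end{proof}

The next proposition is the key step. It assumes neither optimality nor the absence of cycles.

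\begin{proposition}\label{reroute}
For every allocation path $G$ there is an allocation forest $F$ with $\Ma(F)\le\Ma(G)$, the inequality being strict unless $G$ is itself an allocation forest.
\end{proposition}

\begin{proof}
Give each edge of $G$ the price $c(e)=w(e)^{\alpha-1}|e|>0$, valid in both directions. Let $z(v)$ be the least total price of a curve in $G$ from the vertex $v$ to $\bx$. On components without a factory, which contain no household, put $z=0$. Then $z=0$ on $\bx$, and $z(e^+)-z(e^-)\le c(e)$ for every edge $e$.

At each vertex $v$ with $z(v)>0$, select the first edge of one cheapest curve to $\bx$. Along this edge $z$ drops by exactly its price. Hence the selected edges form disjoint trees, one rooted at each factory, and the route in these trees to $y_j$ has price $z(y_j)$. Send the demand $n_j$ along this route for each $j$, and let $f(e)\ge0$ be the total amount sent through $e$. The edges with $f(e)>0$, directed away from the factories and weighted by $f$, form an allocation forest $F$.

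Adding up the prices of the routes, and then integrating $z$ against (\ref{balance}), we get
\begin{equation}\label{linear}
\sum_e c(e)f(e)=\sum_j n_jz(y_j)=\sum_e w(e)\bigl(z(e^+)-z(e^-)\bigr)\le\sum_e w(e)c(e)=\Ma(G).
\end{equation}
The inequality $t^\alpha\le\alpha t+1-\alpha$ at $t=f(e)/w(e)>0$ gives
\[
f(e)^\alpha|e|\le\alpha\,c(e)f(e)+(1-\alpha)\,w(e)^\alpha|e| .
\]
Summing over the edges with $f(e)>0$ and using (\ref{linear}), we obtain
\begin{equation}\label{key}
\Ma(F)\le\Ma(G)-(1-\alpha)\sum_{f(e)=0}w(e)^\alpha|e| .
\end{equation}
So $\Ma(F)<\Ma(G)$ unless $F$ uses every edge of $G$. In that case $G$ and $F$ have the same undirected graph, and $G$ is an allocation forest.
\end{proof}

In economic terms, $c(e)$ is the toll per unit at which the edge $e$ exactly recovers its cost. By (\ref{linear}), the total of the tolls cannot rise when households choose their cheapest routes. Economies of scale then turn every abandoned edge into a strict saving.

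Now let $S$ be any assignment map, and consider the economy with the single factory $x_i$ and demand $\bb_i$. It has only one plan, whose cost is $d_\alpha(\ba_i,\bb_i)<\infty$ by Proposition \ref{reroute} and Lemma \ref{forest}. Hence Lemma \ref{compact} provides an optimal transport path $G_i\in\Path(\ba_i,\bb_i)$; it has no edges if $\bb_i=0$. For any choice of such optimal paths, let
\begin{equation}\label{GS}
G_S=G_1+\dots+G_k\in\Path[\bx,\bb]
\end{equation}
consist of all their edges, with overlapping edges kept as separate edges. Then $\Ma(G_S)=\Ea(S)$. Moreover, $G_S$ connects each $y_j$ to $x_{S(j)}$, because $G_{S(j)}$ does.

We can now prove the theorem of Xia and Xu.

\begin{theorem}[{\cite[Theorem 1]{xx}}]\label{main}
For all $\bx$, $\bb$ and $\alpha\in[0,1)$ as above, the following hold.
\begin{enumerate}
\item The optimal allocation plans are exactly the plans $q_S$ with $S$ an optimal assignment map.
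\item The optimal allocation paths are exactly the paths $G_S$ of the form (\ref{GS}) with $S$ an optimal assignment map. All of them are allocation forests.
\item The three minima are attained and agree:
\[
\min_{q\in\Plan[\bx,\bb]}\Ta(q)=\min_{S\in\Map[\ell,k]}\Ea(S)=\min_{G\in\Path[\bx,\bb]}\Ma(G).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be the minimum of $\Ea$ on the finite set $\Map[\ell,k]$. By Lemma \ref{forest}, every allocation forest $F$ satisfies
\begin{equation}\label{chain}
\Ma(F)=\sum_i\Ma(F_i)\ge\Ea(S_F)\ge\mu .
\end{equation}
By Proposition \ref{reroute}, every other allocation path costs strictly more than $\mu$. In particular, $\Ma\ge\mu$ and $\Ta\ge\mu$.

Let $S$ be optimal. Then $\Ma(G_S)=\mu$, so $G_S$ is optimal and is an allocation forest. Its map is $S$, since it connects $y_j$ to $x_{S(j)}$. Lemma \ref{forest} now gives $\Ta(q_S)=\mu$, so $q_S$ is optimal. This proves (3) and one inclusion in each of (1) and (2).

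Let $F$ be an optimal allocation path. It costs $\mu$, so it is an allocation forest with equality throughout (\ref{chain}). Thus $S_F$ and all the $F_i$ are optimal, and $F=\sum_iF_i$ has the form (\ref{GS}). This proves (2).

Let $q$ be an optimal plan. Then $\Ta(q)=\mu$, so the path given by Lemma \ref{compact} is optimal. It is therefore an allocation forest whose map $S$ is optimal. Since it connects $x_i$ to $y_j$ whenever $q_{ij}>0$, we have $q_{ij}=0$ for $i\ne S(j)$. Hence $q=q_S$, which proves (1).
\end{proof}

\begin{remark}
In \cite{xx}, only cycle-free paths are admitted, and the sum (\ref{GS}) is taken as a polyhedral chain. Theorem \ref{main} holds unchanged under these conventions. Indeed, all minimizers in our larger class are forests, both for $k$ factories and for one, so excluding cycles changes no minimum and no minimizer. For optimal $S$, each $G_i$ is a tree containing $x_i$, and $G_S$ is an allocation forest. So the $G_i$ are pairwise disjoint, and the two meanings of (\ref{GS}) agree.
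\end{remark}

\section{Conclusion}

This paper deduces the equivalence of optimal allocation plans, allocation paths and assignment maps from a single rerouting at average cost prices. The underlying inequality (\ref{key}) also applies to nearly optimal networks. If an allocation path costs at most $\varepsilon$ more than the minimum, then deleting edges of total cost at most $\varepsilon/(1-\alpha)$ leaves disjoint trees, one for each factory, which still reach every household.

The argument uses the freedom of each factory to produce whatever is asked of it. Under capacity constraints, as in \cite{payoff}, cheapest routes may overload a factory. A natural question is whether adding a shadow price at each factory leads to an equally short treatment of that model.

\end{document}
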